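\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{a4wide}

\def\Re{\mathop{\rm Re}}
\def\Var{\mathop{\rm Var}\nolimits}
\def\CC{{\mathbb C}}
\def\RR{{\mathbb R}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\title{BIBO stability of neutral systems with rapidly oscillating delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies linear neutral systems whose neutral delays are positive and oscillate periodically with a common high frequency $\omega$. The neutral coefficients may have any size. Suppose that averaging these delays into distributed ones gives a stable system. Then, for waveforms of triangular type, the original system is $L_2$ and BIBO stable for all large $\omega$. For smooth waveforms with nondegenerate critical points, it is BIBO stable for a set of frequencies of density one. The exceptions cannot be removed. With one such smooth delay and a neutral coefficient of spectral radius greater than one, the interior of the set of BIBO-stable frequencies has density zero, and $L_2$ stability fails for all large $\omega$.
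\end{abstract}

\section{Introduction and notation}

A neutral system with fixed delays cannot be exponentially stable unless its difference operator is stable, and only derivative feedback can repair an unstable difference operator (see \cite{HVL,LT}). The stability criteria known to us for variable delays retain an assumption of this kind. Bonnet and Partington \cite{BP} work under the hypothesis
\[
{\rm (H)}\qquad \sum_{\ell}\|A_{-\ell}\|<1
\]
on the neutral coefficients, and they bound the state $x$ by first bounding $\dot x$. Fridman \cite{F08} avoids the norm condition, but also perturbs a stable system with fixed delays.

However, input--output stability as defined in \cite{BP} concerns $x$ alone. Can a system with a variable delay be BIBO stable when the gain to $\dot x$ is infinite, and when every fixed value of the delay makes it unstable?

We show that it can, with neutral coefficients of any size. If the delays oscillate rapidly, with triangular or nondegenerate smooth waveforms, then the appropriate nominal system is an averaged one with distributed delays. For smooth waveforms the dependence on the frequency is unexpected. For example,
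\[
\dot x(t)+2\dot x\left(t-1-\tfrac12\sin\omega t\right)=-5x(t)+u(t)
\]
is BIBO stable for a set of $\omega$ of density one, yet the interior of this set has density zero.

The closest earlier work is that of Michiels, Van Assche and Niculescu \cite{MVN}, who related fast periodic delays to distributed delays for \emph{retarded} systems. Quantitative versions are given in \cite{KFM}. There the comparison holds for all sufficiently large frequencies. We find that this statement is false for neutral systems, and we prove a replacement for it. The difficulty is that the solution involves all iterates of the map $t\mapsto t-\gamma(t)$, where $\gamma$ is the delay, with exponentially growing coefficients. The relevance of the dynamics of this map to delay equations was emphasized in \cite{OMR}. See also \cite{MM} for difference equations with a variable delay, where the unknown corresponds to our $\dot x$.

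Our tools come from one-dimensional dynamics. We use the variation estimate of Lasota and Yorke \cite{LY} and a decomposition of densities in the spirit of Baladi and Viana \cite{BV}. Frequencies are excluded by the method of Jakobson \cite{J} and Benedicks and Carleson \cite{BC}, with distortion sums as in Tsujii \cite{Ts}. For circle maps $\theta+a+b\Phi(\theta)$, Takahasi \cite{Ta} proved that the good values of $a$ have asymptotically full measure as $b\to\infty$. Proposition~\ref{prop:measure} is a variant of his result for our parameter and for compositions of several maps. We prove all the estimates of this kind that we need.

Section~\ref{sec:class} describes the systems, and Section~\ref{sec:stab} contains the averaging theorem and the results showing its limits. Feedback and variable retarded delays are treated in Section~\ref{sec:feedback}, and the example in Section~\ref{sec:ex}. The results are asymptotic: we give no numerical threshold for $\omega$.

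\subsection*{Notation}

As in \cite{BP}, $\mathcal A$ is the convolution algebra of finite measures on $[0,\infty)$ consisting of an $L_1$ part and a discrete part. A hat denotes the Laplace transform. For a function $z$ on $\RR$, $\Var z$ is its total variation and $\|z\|_{BV}=\|z\|_1+\Var z$. The Lebesgue measure of a set $U$ is $|U|$, and its density is $\lim_{R\to\infty}|U\cap(0,R)|/R$.

Unless otherwise stated, the norm of an operator on signals is its $L_\infty$ gain. For a causal operator the same bound holds on every $L_\infty(0,t)$. Small-gain estimates are always made on such intervals first.

\section{The class of systems studied}\label{sec:class}

We consider the system
\begin{equation}\label{eq:sys}
\dot x(t)+\sum_{\ell=1}^L A_{-\ell}\,\dot x\big(t-g_\ell(\omega t)\big)=(m*x)(t)+u(t)\qquad(t>0),
\end{equation}
where $x(t),u(t)\in\CC^\nu$ vanish for $t\le0$. The matrices $A_{-\ell}$ are arbitrary. The matrix $m$ has entries in $\mathcal A$, so that $m*x$ includes undelayed terms, fixed retarded delays and distributed delays. The \emph{waveforms} $g_\ell$ are continuous and $2\pi$-periodic. Their least and greatest values, over all $\ell$, are $\gamma_->0$ and $\gamma_+$. We assume one of the following.

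\medskip
\noindent{\bf Hypothesis (T)} (triangular type): for each $\ell$, a period divides into finitely many closed intervals on each of which $g_\ell$ is $C^2$ with nonvanishing derivative.

\medskip
\noindent{\bf Hypothesis (S)} (smooth type): each $g_\ell$ is $C^2$, and $g_\ell''\neq0$ wherever $g_\ell'=0$.

\medskip
Put $\phi_\ell(t)=t-g_\ell(\omega t)$, $S_\ell v=v\circ\phi_\ell$ and $\mathcal S=\sum_\ell A_{-\ell}S_\ell$. For large $\omega$, each $\phi_\ell$ has finitely many critical points per period. Hence preimages of null sets are null, and $S_\ell$ acts on $L_\infty$. Equation (\ref{eq:sys}) is equivalent to
\begin{equation}\label{eq:volterra}
\dot x=\sum_{j\ge0}(-\mathcal S)^j(m*x+u).
\end{equation}
The sum is locally finite, since $\gamma_->0$. Picard iteration therefore gives a unique locally Lipschitz solution $x=\mathcal G_\omega u$ for each locally bounded $u$. The system is \emph{$L_p$-stable} if $\|x\|_p\le M\|u\|_p$ for some $M$ and all such $u$. BIBO stability is the case $p=\infty$.

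Let $k_\ell$ be the probability density of $g_\ell(\Theta)$, where $\Theta$ is uniform on $[0,2\pi]$, and let $k=\sum_\ell A_{-\ell}k_\ell$. The \emph{averaged system} and its characteristic matrix are
\begin{equation}\label{eq:av}
\dot x+k*\dot x=m*x+u,\qquad \chi(s)=s\big(I+\hat k(s)\big)-\hat m(s).
\end{equation}
Its input--output operator is denoted by $\mathcal G$. We call it \emph{stable} if $\det\chi(s)\ne0$ for $\Re s\ge0$.

The matrix $\chi(s)/(s+1)$ is $I$ plus the transform of an $L_1$ function. If (\ref{eq:av}) is stable, the Paley--Wiener theorem shows that its inverse has the same form. Thus $\chi^{-1}$ and $s\chi^{-1}-I$ are transforms of $L_1$ functions. By continuity of inversion in a Banach algebra, stability persists under small $L_1$ changes of $k$, and these two functions vary continuously in $L_1$.

We shall also use the identity
\begin{equation}\label{eq:highgain}
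\chi(s)+aI=(s+a)\left(I+\frac{s\,\hat k(s)}{s+a}-\frac{\hat m(s)}{s+a}\right).
\end{equation}
Since $\hat k(s)\to0$ as $|s|\to\infty$ in $\Re s\ge0$, both fractions tend to zero uniformly there as $a\to+\infty$. So adding $-ax$ to the right-hand side makes any averaged system stable, if $a$ is large.

\section{Stability analysis}\label{sec:stab}

\begin{theorem}\label{thm:main}
There is a set of frequencies $\Omega$, depending only on the waveforms, which is a half-line under {\rm(T)} and satisfies
\begin{equation}\label{eq:measure}
\big|[N,N+1)\setminus\Omega\big|\le N^{-1/100}\quad\hbox{for all large integers }N
\end{equation}
under {\rm(S)}, such that the following hold for all $A_{-\ell}$ and $m$.

\noindent 1) Suppose that the averaged system is stable. Then (\ref{eq:sys}) is BIBO stable for all sufficiently large $\omega\in\Omega$, and $\|\mathcal G_\omega-\mathcal G\|\to0$ as $\omega\to\infty$ in $\Omega$. For these frequencies it is also $L_p$-stable for every $p\ge1$ under {\rm(T)}, and for every $p>2$ under {\rm(S)}.

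\noindent 2) Suppose that $\det\chi$ has a zero in $\Re s>0$. Then, for all sufficiently large $\omega\in\Omega$, (\ref{eq:sys}) is not BIBO stable.
\end{theorem}

In the fast time $\theta=\omega t$, the map $\phi_\ell$ becomes
\[
F_\ell(\theta)=\theta-\omega g_\ell(\theta),\qquad F_\ell(\theta+2\pi)=F_\ell(\theta)+2\pi .
\]
We write $N=\lfloor\omega\rfloor$ and assume $N\ge N_0$. The large integer $N_0$ and the positive constants $c,C$, which may change from line to line, depend only on the waveforms. Under (T) we take $\Omega=[N_0,\infty)$.

\subsection{The choice of frequencies in the smooth case}

Assume (S). The critical points of $F_\ell$ solve $g_\ell'=1/\omega$. There is one near each zero of $g_\ell'$, and it is a $C^1$ function of $\omega$ with derivative $O(N^{-2})$. If $d_\ell(\theta)$ is the distance from $\theta$ to these critical points, then
\begin{equation}\label{eq:fold}
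cNd_\ell(\theta)\le|F_\ell'(\theta)|\le CNd_\ell(\theta),\qquad |F_\ell'|,\,|F_\ell''|\le CN .
\end{equation}
Given a word $\ell_0,\ell_1,\ldots$ in $\{1,\ldots,L\}$ and a critical point $\xi_0$ of $F_{\ell_0}$, put
\[
\xi_{j+1}=F_{\ell_j}(\xi_j),\qquad \Lambda_0=1,\qquad \Lambda_j=\prod_{i=1}^jF_{\ell_i}'(\xi_i).
\]
Let $\Omega_n$ be the set of $\omega\ge N_0$ such that
\[
|\Lambda_j|\ge N^{19j/20}\qquad(1\le j\le n)
\]
for all words and all critical points, and let $\Omega=\bigcap_n\Omega_n$. This is a Collet--Eckmann condition with an exponent close to the largest possible.

Define $r_\ell(\theta)$ as the least integer $r\ge1$ with $d_\ell(\theta)>N^{-3r/5}$, taking $r_\ell=\infty$ at critical points. The first lemma says that $\theta$ follows a critical orbit for this many steps.

\begin{lemma}\label{lem:bind}
Let $r\ge2$, $\omega\in\Omega_{r-1}$ and $\Phi=F_{\ell_{r-1}}\circ\cdots\circ F_{\ell_0}$. On the interval $|\theta-\xi_0|\le N^{-3(r-1)/5}$,
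\[
\Phi'(\theta)=F_{\ell_0}'(\theta)\,\Lambda_{r-1}\,h(\theta),\qquad\hbox{where }\ \tfrac12\le h\le2,\quad \Var h\le1 .
\]
\end{lemma}

\begin{proof}
Let $d=N^{-3(r-1)/5}$, and let $\theta_i$ be the successive images of $\theta$. By (\ref{eq:fold}), $|\partial\theta_i/\partial\theta|\le(CN)^id$ for $i\ge1$. So the variation of $F_{\ell_i}'(\theta_i)$ on the interval is at most $(CN)^{i+1}d^2$. For $i\le r-1$, its modulus at $\theta=\xi_0$ is
\[
|\Lambda_i/\Lambda_{i-1}|\ge N^{19i/20}(CN)^{1-i}.
\]
Now $h$ is the product of the ratios $F_{\ell_i}'(\theta_i)/F_{\ell_i}'(\xi_i)$, $1\le i\le r-1$. They equal $1$ at $\xi_0$, and the sum of their variations is at most
\[
\sum_{i=1}^{r-1}(CN^{21/20})^id^2\le2(CN^{-3/20})^{r-1}.
\]
This is small, uniformly in $r$, when $N_0$ is large.
\end{proof}

We next let the frequency vary. For $\omega_*\in\Omega_j$, with $N=\lfloor\omega_*\rfloor$, let $\Delta_i\ge1$ be the power of $2$ such that $\Delta_i\le|\Lambda_i(\omega_*)|<2\Delta_i$, for $0\le i\le j$. Put
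\begin{equation}\label{eq:R}
\delta_i=\frac{\Delta_i}{N\Delta_{i-1}},\qquad \frac1{R_j}=1+\sum_{i=1}^j\frac{\Delta_{i-1}}{\delta_i},\qquad \lambda_j=R_j\Delta_j .
\end{equation}
At $\omega_*$, $|F_{\ell_i}'(\xi_i)|$ is within a factor $2$ of $N\delta_i$. In particular $c\delta_i\le d_{\ell_i}(\xi_i)\le C\delta_i$ and $\delta_i\le C$.

\begin{lemma}\label{lem:speed}
There is $\kappa\in(0,1)$, depending only on the waveforms, such that
\[
c\Delta_j\le|\partial_\omega\xi_{j+1}|\le C\Delta_j\qquad\hbox{for }|\omega-\omega_*|\le\kappa R_j .
\]
\end{lemma}

\begin{proof}
Differentiating the recursion and using $F_{\ell_0}'(\xi_0)=0$ gives
\[
\partial_\omega\xi_{n+1}=-\Lambda_n\sum_{i=0}^n\frac{g_{\ell_i}(\xi_i)}{\Lambda_i}.
\]
Suppose that $\Lambda_i(\omega)/\Lambda_i(\omega_*)\in[\frac12,2]$ throughout the interval for all $i\le n$, where $n\le j$. This is true for $n=0$. The sum is then dominated by its first term and lies in $[\gamma_-/2,2\gamma_+]$, as do its partial sums. Hence $c\Delta_i\le|\partial_\omega\xi_{i+1}|\le C\Delta_i$ for $i\le n$.

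If $n<j$ and $1\le i\le n+1$, the factor $F_{\ell_i}'(\xi_i)=1-\omega g_{\ell_i}'(\xi_i)$ therefore has $\omega$-derivative bounded by $CN\Delta_{i-1}$. Its modulus at $\omega_*$ is at least $N\delta_i/2$. The relative changes of these factors add up to at most $C\kappa R_j\sum_{i\le j}\Delta_{i-1}/\delta_i\le C\kappa$. For small $\kappa$ the supposition thus holds for $n+1$, and the lemma follows by induction.
\end{proof}

\begin{proposition}\label{prop:measure}
The set $\Omega$ satisfies (\ref{eq:measure}).
\end{proposition}

\begin{proof}
Fix $n\ge1$, a word $\ell_0,\ldots,\ell_n$ and a critical point $\xi_0(\omega)$. Modulo $2\pi$ there are at most $C^n$ choices. Consider those $\omega\in[N,N+1)\cap\Omega_{n-1}$ for which $|\Lambda_n|<N^{19n/20}$, and sort them into classes according to $(\Delta_1,\ldots,\Delta_{n-1})$.

There is an integer $e\le C\log N$ such that always $\Delta_j/\Delta_{j-1}\le2^e$. The $n-1$ integers $e-\log_2(\Delta_j/\Delta_{j-1})$ are nonnegative, with sum at most $(n-1)e$. So there are at most $\binom{(n-1)(e+1)}{n-1}\le(C\log N)^n$ classes. We shall show that each nonempty class $X$ satisfies
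\begin{equation}\label{eq:X}
|X|\le C^nN^{-n/80}.
\end{equation}
The excluded measure is then at most $\sum_{n\ge1}(CN^{-1/80}\log N)^n$, which gives (\ref{eq:measure}).

Put $\Delta_n=N^{19n/20}$ and define $\delta_n,R_n,\lambda_n$ by (\ref{eq:R}). On $X$ we still have $|\Lambda_n|\le2\Delta_n$, $d_{\ell_n}(\xi_n)\le C\delta_n$ and $\delta_n\le C$.

\smallskip
\emph{Covering $X$.} Let $1\le j\le n$, and let $J$ be an interval of length $\kappa R_{j-1}$ that meets $X$. By Lemma~\ref{lem:speed}, $\xi_j$ moves monotonically on $J$ with speed comparable to $\Delta_{j-1}$. The critical points of $F_{\ell_j}$ move with speed $O(N^{-2})$. So $\xi_j$ comes within $C\delta_j$ of at most $C(1+\lambda_{j-1})$ of them, each on a subinterval of length at most
\[
C\min(R_{j-1},\,\delta_j/\Delta_{j-1})\le 2CR_j .
\]
Thus $X\cap J$ is covered by $C(1+\lambda_{j-1})$ intervals of length $\kappa R_j$. Starting from $R_0=\lambda_0=1$, we obtain
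\begin{equation}\label{eq:cover}
|X|\le C^n\,\frac{\lambda_n}{\Delta_n}\prod_{j=1}^{n-1}(1+\lambda_j).
\end{equation}

\emph{Estimating the product.} Fix one $\omega\in X$ and divide $\{1,\ldots,n\}$ into consecutive blocks, the block starting at $i$ having length $r=\min(r_{\ell_i}(\xi_i),\,n-i+1)$. For this block put $E=\Delta_{i+r-1}/\Delta_{i-1}$. Then
\begin{equation}\label{eq:block}
\delta_i\le CN^{-3(r-1)/5},\qquad E\ge c\,\delta_iN^{1+19(r-1)/20}.
\end{equation}
For $r=1$ this is immediate, as $E=N\delta_i$. For $r\ge2$ we have $i<n$, and it follows from the definition of $r_{\ell_i}$ and from Lemma~\ref{lem:bind}, applied at the critical point nearest to $\xi_i$.

By (\ref{eq:block}), $E\ge cN^r\delta_i^2$. The product of the numbers $E$ is $\Delta_n=N^{19n/20}$. Taking the product over the starting indices of the blocks, we get
\begin{equation}\label{eq:depth}
\prod\delta_i\le C^nN^{-n/40}.
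\end{equation}
In every block but the last, $r=r_{\ell_i}(\xi_i)$ and $i<n$. Hence $\delta_i\ge cN^{-3r/5}$, and
\[
E\ge c\,\delta_iN^{9r/10}\ge c\,\delta_i^{-1/2}.
\]
Finally, (\ref{eq:R}) gives $\lambda_j\le\delta_i\Delta_j/\Delta_{i-1}$ for $j\ge i$. In every block, therefore,
\[
\lambda_j\le\delta_i^2(CN)^{r-1}\le1\quad(i\le j\le i+r-2),\qquad \lambda_{i+r-1}\le\delta_iE .
\]
The last block contributes at most $2^{r-1}\delta_i$ to the expression following $C^n$ in (\ref{eq:cover}). Each other block contributes at most $2^{r-1}(E^{-1}+\delta_i)$. Both are at most $C^r\delta_i^{1/2}$, so (\ref{eq:depth}) gives (\ref{eq:X}).
\end{proof}

\subsection{Comparison with the averaged system}

We now allow either hypothesis. Under (T), put $r_\ell\equiv1$.

Fix $0<\eps<1/3$. Choose $C^1$ probability densities $\tilde k_\ell$ on $\RR$, supported in $[\gamma_-,\gamma_+]$, with $\|k_\ell-\tilde k_\ell\|_1\le\eps$, and put
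\[
D_\ell v=S_\ell v-\tilde k_\ell*v .
\]
These operators are not small. We shall show that their products become exponentially small after one convolution.

In fast time, $D_\ell$ is the adjoint of the operator $Q_\ell=P_\ell-K_\ell$ on $L_1(\RR)$, where
\[
P_\ell z(\theta)=\sum_{F_\ell(\theta')=\theta}\frac{z(\theta')}{|F_\ell'(\theta')|},\qquad K_\ell z(\theta)=\int\tilde k_\ell(\tau)\,z(\theta+\omega\tau)\,d\tau .
\]
Both are contractions and commute with translation by $2\pi$. We call the intervals $[2\pi j,2\pi(j+1))$ \emph{cells}. We write $|z|_q$ for the sum of the $L_q$ norms of $z$ over all cells, so that $|z|_\infty\le\|z\|_{BV}$.

\begin{lemma}\label{lem:one}
For all large $\omega$ and all $z\in L_1(\RR)$ of bounded variation,
\[
\|Q_\ell z\|_1\le2\eps\|z\|_1+4\pi\Var z .
\]
\end{lemma}

\begin{proof}
Replacing $z$ by its mean on each cell changes it by at most $2\pi\Var z$ in $L_1$, and does not increase its norm. So it suffices to prove $\|Q_\ell z\|_1\le2\eps$ when $z$ is the density of $\Theta$.

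After the change of variable $\theta\mapsto-\theta/\omega$, $P_\ell z$ is the density of $g_\ell(\Theta)-\Theta/\omega$. Likewise $K_\ell z$ is that of $\tau-\Theta/\omega$, where $\tau$ is independent of $\Theta$ and has density $\tilde k_\ell$. The second density tends to $\tilde k_\ell$ in $L_1$ as $\omega\to\infty$. The first tends to $k_\ell$. Indeed, on a compact interval where $g_\ell$ is $C^1$ and $g_\ell'\ne0$, the contributions converge by the change of variables formula and bounded convergence. Finitely many such intervals fill a period up to an arbitrarily small measure. Thus $\|Q_\ell z\|_1\to\|k_\ell-\tilde k_\ell\|_1\le\eps$.
\end{proof}

Put $T=2\pi/\omega$ and $\|v\|_{[p]}=\sup_j\|v\|_{L_p(jT,(j+1)T)}$. Call $p$ \emph{admissible} if $1\le p<\infty$ under (T), or $2<p<\infty$ under (S).

\begin{proposition}\label{prop:key}
For all sufficiently large $\omega\in\Omega$ the following holds. Let $y\in L_1(\RR)$ have bounded variation, and put $b_n=(3\eps)^n(\|y\|_1+\omega^{-1/2}\Var y)$. Then, for every word of length $n\ge0$ and every $v\in L_\infty(\RR)$,
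\begin{equation}\label{eq:key}
\|y*(D_{\ell_1}\cdots D_{\ell_n}v)\|_\infty\le b_n\|v\|_\infty .
\end{equation}
For admissible $p$, the left side is also at most $C_{p,\omega}\,b_n\|v\|_{[p]}$.
\end{proposition}

\begin{proof}
Put $\beta=N^{-1/4}$. Let $\Phi$ be a composition of $r$ of the maps, with $F_\ell$ applied first, and let $P_\Phi$ be the corresponding product of the operators $P$. We claim that
\begin{align}
\Var P_\Phi(z1_{\{r_\ell=r\}})&\le\beta^r\|z\|_{BV},\label{eq:i}\\
\|P_\Phi(z1_{\{r_\ell>r\}})\|_1&\le\beta^r\|z\|_{BV},\label{eq:ii}\\
|P_\Phi(z1_{\{r_\ell>r\}})|_q&\le C_q\beta^r\|z\|_{BV}\qquad(1\le q<2).\label{eq:iii}
\end{align}

In each cell, $\{r_\ell=r\}$ divides into at most $C$ intervals $J$ on which $\Phi$ is $C^2$ and monotone. Under (S), (\ref{eq:fold}) bounds the supremum and the variation of $1/|F_\ell'|$ on $J$ by $CN^{3r/5-1}$. With Lemma~\ref{lem:bind} when $r\ge2$, this gives
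\[
\sup_J|1/\Phi'|+\Var_J(1/\Phi')\le CN^{3r/5-1-19(r-1)/20}\le CN^{-7r/20}.
\]
Under (T) only $r=1$ occurs, and the left side is at most $C/N$. The function $P_\Phi(z1_J)$ equals $(z/|\Phi'|)\circ\Phi^{-1}$ on $\Phi(J)$ and vanishes elsewhere. So its variation is at most $CN^{-7r/20}(\sup_J|z|+\Var_Jz)$. Summing over $J$ proves (\ref{eq:i}).

The set $\{r_\ell>r\}$ is empty under (T). Under (S) it consists of at most $C$ intervals $J$ per period, each of length $d=N^{-3r/5}$ and ending at a critical point. This proves (\ref{eq:ii}). On such an interval, (\ref{eq:fold}) and Lemma~\ref{lem:bind} give $|\Phi'|\ge cN^{19r/20}d_\ell\ge c\,d_\ell/d$. Hence
\[
\|P_\Phi1_J\|_q^q=\int_J|\Phi'|^{1-q}\le C_q\,d\qquad(q<2).
\]
Also $|\Phi(J)|\le(CN)^rd^2\le1$, so $\Phi(J)$ meets at most two cells. Since $d^{1/q}\le d^{1/2}\le\beta^r$, (\ref{eq:iii}) follows.

Now fix $t$, and put $y_0(\theta)=\omega^{-1}y(t-\theta/\omega)$ and $y_n=Q_{\ell_n}y_{n-1}$. The value at $t$ of the convolution in (\ref{eq:key}) is
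\begin{equation}\label{eq:dual}
\int y_n(\theta)\,v(\theta/\omega)\,d\theta .
\end{equation}
We split $y_n$ into a regular part $z_n$ and a part $\sigma_n$ which is still following a critical orbit. Let $z_0=y_0$ and $\sigma_0=0$. With $P_{n,j}=P_{\ell_n}\cdots P_{\ell_{j+1}}$, define
\begin{align*}
z_n&=\sum_{j=0}^{n-1}P_{n,j}\big(z_j1_{\{r_{\ell_{j+1}}=n-j\}}\big)-K_{\ell_n}y_{n-1},\\
\sigma_n&=\sum_{j=0}^{n-1}P_{n,j}\big(z_j1_{\{r_{\ell_{j+1}}>n-j\}}\big).
\end{align*}
The two sums add up to $P_{\ell_n}(z_{n-1}+\sigma_{n-1})$, so $y_n=z_n+\sigma_n$ by induction. We next prove by induction that
\begin{equation}\label{eq:induct}
\|y_n\|_1\le b_n,\qquad\|\sigma_n\|_1\le\beta^{1/2}b_n,\qquad\Var z_n\le\beta^{1/2}b_n .
\end{equation}
For $n=0$ this holds because $\|y_0\|_1=\|y\|_1$ and $\Var y_0=\omega^{-1}\Var y$. Suppose that it holds for all $j<n$. Then $\|z_j\|_{BV}\le3b_j$, and for large $\omega$
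\[
\sum_{j<n}\beta^{n-j}\|z_j\|_{BV}\le\frac{2\beta}{\eps}\,b_n,\qquad
\Var K_{\ell_n}y_{n-1}\le\frac{\|\tilde k_{\ell_n}'\|_1}{\omega}\,b_{n-1}\le\beta b_n .
\]
By (\ref{eq:i}) and (\ref{eq:ii}), the last two inequalities of (\ref{eq:induct}) follow once $3\beta/\eps\le\beta^{1/2}$. Applying Lemma~\ref{lem:one} to $z_{n-1}$, and $\|Q_{\ell_n}\|\le2$ to $\sigma_{n-1}$, we find
\[
\|y_n\|_1\le\big(2\eps(1+\beta^{1/2})+(4\pi+2)\beta^{1/2}\big)b_{n-1}\le b_n
\]
for large $\omega$. None of these requirements on $\omega$ depends on $n$, $t$, $y$ or the word. This proves (\ref{eq:induct}), and hence (\ref{eq:key}).

Let $q$ be conjugate to an admissible $p$. Then $|z_n|_q\le C\|z_n\|_{BV}\le Cb_n$. Under (S), (\ref{eq:iii}) gives $|\sigma_n|_q\le C_qb_n$, and under (T), $\sigma_n=0$. H\"older's inequality on each cell in (\ref{eq:dual}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
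1) Put $\tilde k=\sum A_{-\ell}\tilde k_\ell$ and $\tilde m=m-\tilde k'$. With $\tilde k$ in place of $k$, the averaged system is $\dot x=\tilde m*x+u$. Let $\tilde\Gamma$ be its impulse response and let $Y=\tilde m*\tilde\Gamma$, which is the derivative of $\tilde\Gamma$ on $(0,\infty)$.

By Section~\ref{sec:class}, as $\eps\to0$ the norm $\|Y\|_1$ stays bounded, and $\tilde\Gamma$ converges in $L_1$ to the impulse response $\Gamma$ of (\ref{eq:av}). For each small $\eps$, $\tilde\Gamma$ has bounded variation because $Y\in L_1$. So has $Y$, because $\tilde m$ is a finite measure.

Put $\mathcal D=\sum A_{-\ell}D_\ell$ and $\mathcal W=\sum_{n\ge1}(-\mathcal D)^n$. The series is locally finite on our signals, and $I+\mathcal W=(I+\mathcal D)^{-1}$. Expand $\mathcal D^n$ in words and apply Proposition~\ref{prop:key} to each matrix entry. This gives a geometric series with ratio $3\eps\sum\|A_{-\ell}\|$. Hence, for small $\eps$ and then large $\omega\in\Omega$,
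\begin{equation}\label{eq:W}
\|\tilde\Gamma*\mathcal Wv\|_\infty+\|Y*\mathcal Wv\|_\infty\le M\eps\|v\|_\infty,
\end{equation}
where $M$ is independent of $\eps$ and $\omega$.

Let $v=\tilde m*x+u$. Equation (\ref{eq:sys}) says that $(I+\mathcal D)\dot x=v$, that is, $\dot x=\tilde m*x+u+\mathcal Wv$. Therefore
\begin{equation}\label{eq:loop}
x=\tilde\Gamma*(u+\mathcal Wv),\qquad v=u+Y*(u+\mathcal Wv).
\end{equation}
If $M\eps\le1/2$, the second equation gives $\|v\|_\infty\le2(1+\|Y\|_1)\|u\|_\infty$. The first then gives
\[
\|\mathcal G_\omega-\mathcal G\|\le\|\tilde\Gamma-\Gamma\|_1+2M\eps(1+\|Y\|_1).
\]
As $\eps$ can be arbitrarily small, this proves BIBO stability and convergence.

Now fix such $\eps$ and $\omega$, and an admissible $p$. By the last assertion of Proposition~\ref{prop:key}, the $L_\infty$ norms of $\tilde\Gamma*(u+\mathcal Wu)$ and $Y*(u+\mathcal Wu)$ are bounded by a multiple of $\|u\|_{[p]}$. Write $\mathcal Wv=\mathcal Wu+\mathcal W(v-u)$ in (\ref{eq:loop}) and use (\ref{eq:W}). This bounds $\|v-u\|_\infty$ by a multiple of $\|u\|_{[p]}$, and then gives $\|x\|_\infty\le M_p\|u\|_{[p]}$.

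Fix $t\in[0,T)$ and a component $x_i$. Let $a_j$ be the norm of the functional $u\mapsto x_i(t+jT)$ on bounded inputs supported in $[0,T]$, with the $L_p$ norm. The system commutes with a delay by $T$, so
\[
|x_i(t+nT)|\le\sum_{j=0}^na_{n-j}\|u\|_{L_p(jT,(j+1)T)} .
\]
Choosing a nearly extremal input of norm one separately on each interval shows that $\sum a_j\le M_p$. Young's inequality for sequences gives $\sum_n|x_i(t+nT)|^p\le M_p^p\|u\|_p^p$. Integration over $t$ proves $L_p$ stability.

\smallskip
2) By (\ref{eq:highgain}) with $m=0$, we can choose $a>0$ so that $\chi_a(s)=s(I+\hat k(s))+aI$ is invertible for $\Re s\ge0$. Let $\mathcal G^a_\omega$ be the operator of (\ref{eq:sys}) with $-ax$ in place of $m*x$. Put
\[
\mathcal T_\omega f=f-m*\mathcal G_\omega^af-a\,\mathcal G_\omega^af .
\]
By part 1, $\mathcal T_\omega$ converges in norm, as $\omega\to\infty$ in $\Omega$, to the convolution operator $\mathcal T$ with transfer function $\chi\chi_a^{-1}$.

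Let $\zeta^*\chi(s_0)=0$, where $\zeta\ne0$ and $\Re s_0>0$. Choose $0<\sigma<\Re s_0$ so that $\det\chi$ has no zero on $\Re s=\sigma$. Let $Z$ be the space of signals with finite norm $\|e^{-\sigma t}f\|_\infty$. The norm of a causal operator on $Z$ is at most its $L_\infty$ gain, so $\mathcal T_\omega\to\mathcal T$ on $Z$ too. By Wiener's lemma on the line $\Re s=\sigma$, $\mathcal T$ is bounded below on $Z$. Its range is annihilated by the nonzero continuous functional $u\mapsto\zeta^*\hat u(s_0)$.

Suppose that (\ref{eq:sys}) is BIBO stable along a sequence $\omega\to\infty$ in $\Omega$. For any $u\in Z$ we then have $x=\mathcal G_\omega u\in Z$, and $f_\omega=u+m*x+ax$ satisfies $\mathcal T_\omega f_\omega=u$. The $\mathcal T_\omega$ are eventually bounded below uniformly, so the $f_\omega$ are bounded in $Z$. Hence $\mathcal Tf_\omega\to u$, and $\zeta^*\hat u(s_0)=0$ for every $u\in Z$. This is a contradiction.
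\end{proof}

\begin{remark}\label{rem:H}
If the averaged system is stable and {\rm(H)} holds, then (\ref{eq:sys}) is BIBO stable for \emph{all} large $\omega$. Indeed, $x=\Gamma*u-\Gamma*(\mathcal S\dot x-k*\dot x)$. Lemma~\ref{lem:one}, which does not need $\omega\in\Omega$, shows that the norm of $v\mapsto\Gamma*(\mathcal Sv-k*v)$ tends to zero. Hypothesis {\rm(H)} bounds $\|\dot x\|_\infty$ by a fixed multiple of $\|x\|_\infty+\|u\|_\infty$, so a small-gain estimate applies.
\end{remark}

\subsection{The special case of one neutral delay}

Let $L=1$, omit the index $\ell$, and let $\varrho$ be the spectral radius of $A_{-1}$. We show that the restrictions on $\omega$ and $p$ in Theorem~\ref{thm:main} cannot be dropped. The next proposition applies at any frequency at which $\phi$-preimages of null sets are null.

\begin{proposition}\label{prop:nec}
Suppose that $\varrho>1$ and that (\ref{eq:sys}) is BIBO stable, with gain $M$. Then there is $\eta_0>0$ such that, for every compact interval $J$ and every $n\ge1$,
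\[
|\phi^n(J)|\le\eta_0\quad\Longrightarrow\quad|J|\le4M\varrho^{-n}.
\]
Moreover, the $L_\infty$ gain from $u$ to $\dot x$ is infinite.
\end{proposition}

\begin{proof}
Take a unit vector $\zeta$ with $\zeta^*A_{-1}=\alpha\zeta^*$ and $|\alpha|=\varrho$. Let $\eta_0<\gamma_-$. Translating $J$ by a multiple of $T$, we may assume that $U=\phi^n(J)\subset(0,T+\gamma_-]$. Apply the input $u=\zeta1_U$.

The solution vanishes to the left of $U$. For $t\in J$, the point $\phi^j(t)$ lies to the right of $U$ if $j<n$, and to the left if $j>n$. So (\ref{eq:volterra}) gives, for almost every $t\in J$,
\begin{equation}\label{eq:growth}
(-\alpha)^{-n}\zeta^*\dot x(t)=1+\sum_{j=0}^n(-\alpha)^{-j}\zeta^*(m*x)(\phi^{n-j}(t)).
\end{equation}
Since $\|x\|_\infty\le M$, there is $j_0$, independent of $n$ and $J$, such that the terms with $j>j_0$ contribute at most $1/4$. The other terms involve $x$ only on $[0,t_1]$, where $t_1=T+\gamma_-+j_0\gamma_+$. By (\ref{eq:volterra}) and Gronwall's inequality,
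\[
\sup_{[0,t_1]}\|x\|\le M_1\sum_{0\le j\le t_1/\gamma_-}\big|[0,t_1]\cap\phi^{-j}(U)\big|,
\]
with $M_1$ independent of $U$. By absolute continuity, the right side tends to zero uniformly as $|U|\to0$. For small $\eta_0$ these terms therefore also contribute at most $1/4$.

The real part of (\ref{eq:growth}) is thus at least $1/2$ on $J$. Integration gives $\varrho^n|J|/2\le2M$. Also $\|\dot x\|_\infty\ge\varrho^n/2$ if $|J|>0$, and such a $J$ exists for every $n$.
\end{proof}

\begin{remark}\label{rem:sink}
Let $\varrho>1$. Then BIBO stability fails for every $m$ in each of the following cases.

\noindent 1) The map $F$ has an attracting cycle modulo $2\pi$. Then some interval $J$ of positive length has $|\phi^n(J)|\to0$. Such a cycle, with multiplier of modulus less than one, persists under small changes of the parameters.

\noindent 2) The map $\phi$ is nondecreasing, as it is for a fixed delay. Then $\phi^n$ maps $[0,T]$ onto an interval of length $T$. So $[0,T]$ is a union of $\lceil T/\eta_0\rceil$ intervals $J$ with $|\phi^n(J)|\le\eta_0$, which contradicts the proposition for large $n$.
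\end{remark}

\begin{theorem}\label{thm:sharp}
Let $L=1$ and assume {\rm(S)}.

\noindent 1) If $\varrho>1$, then $\Omega$ lies in the closure of an open set of frequencies at which (\ref{eq:sys}) is not BIBO stable for any $m$. If in addition the averaged system is stable, the set of BIBO-stable frequencies has density one, and its interior has density zero.

\noindent 2) If $A_{-1}\ne0$ and $\omega$ is large, then (\ref{eq:sys}) is not $L_p$-stable for any $p\in[1,2]$.
\end{theorem}

\begin{proof}
1) Let $\omega_*\in\Omega$, choose a critical point $\xi_0$, and use the notation (\ref{eq:R}). The sequence $\Delta_jN^{-9j/10}$ tends to infinity, so for infinitely many $j$ it exceeds all its earlier values. For such a $j$, for $1\le i\le j$ and with $n=j-i+1$, we have
\[
N^{9n/10}\le\Delta_j/\Delta_{i-1}\le\delta_i(CN)^n .
\]
Consequently
\[
\frac1{\lambda_j}=\frac1{\Delta_j}+\sum_{i=1}^j\frac{\Delta_{i-1}}{\delta_i\Delta_j}\le N^{-9/10}+\sum_{n\ge1}(CN^{-4/5})^n\le CN^{-4/5}.
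\]
By Lemma~\ref{lem:speed}, $\xi_{j+1}-\xi_0$ sweeps out an interval of length greater than $2\pi$ as $\omega$ ranges over $|\omega-\omega_*|\le\kappa R_j$. At one of these frequencies $\xi_0$ is periodic modulo $2\pi$. Its multiplier is zero, so Remark~\ref{rem:sink} gives instability on a neighbourhood of that frequency.

Since $R_j\le\delta_j/\Delta_{j-1}\to0$, these frequencies approach $\omega_*$. The interior of the stable set is therefore disjoint from $\Omega$. The density statements follow from Theorem~\ref{thm:main}.

\smallskip
2) For large $\omega$, $\phi$ has a nondegenerate critical point $t_0$ near a global minimum of the delay, so that $s_0=\phi(t_0)$ satisfies $t_0-s_0<3\gamma_-/2$. Put $\eta=\gamma_-/8$. By periodicity we may assume $s_0>\eta$. Choose $\zeta$ with $A_{-1}\zeta\ne0$. Take $u=\psi\zeta$, where $\psi\ge0$ is bounded and supported in $[s_0-\eta,s_0+\eta]$, with $\|\psi\|_p\le1$.

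Up to time $t_1=s_0-\eta+\gamma_-$ the neutral term vanishes, so $x$ is bounded on $[0,t_1]$ independently of $\psi$. For $t\le t_0+\eta$ we have $\phi(t)\le t_1$, and hence
\[
\dot x=m*x+u-A_{-1}(m*x+u)\circ\phi .
\]
If the system were $L_p$-stable, the integral of $\|m*x\|$ over $[0,t_0+\eta]$ would also be bounded. Then, uniformly in $\psi$,
\[
x(t)=O(1)-A_{-1}\zeta\int_0^t\psi(\phi(\tau))\,d\tau\qquad(t_0\le t\le t_0+\eta).
\]
Change variables just to the left of $t_0$. The integral is at least a positive multiple of $\int_U\psi(s)|s-s_0|^{-1/2}ds$, where $U$ is a fixed short interval ending at $s_0$. This is unbounded as $\psi$ varies, because $|s-s_0|^{-1/2}\notin L_q(U)$ for $q\ge2$. So $\|x\|_p$ is unbounded, a contradiction.
\end{proof}

\section{Stabilization properties}\label{sec:feedback}

The convergence in Theorem~\ref{thm:main} is in operator norm. This allows small-gain arguments to be carried out on the averaged system, where the derivative is bounded. Consider
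\begin{equation}\label{eq:cl}
\begin{split}
\dot x(t)+\sum_{\ell=1}^LA_{-\ell}\dot x(t-g_\ell(\omega t))&=Ax(t)+\sum_jA_jx(t-\tau_j(t))+Bu(t),\\
u&=\mathcal K*x+w .
\end{split}
\end{equation}
Here $\mathcal K$ has entries in $\mathcal A$ and $w$ is an external input. The finitely many delays $\tau_j\ge0$ are measurable and satisfy $|\tau_j(t)-h_j|\le\mu_j$, with $h_j\ge0$. The averaged closed loop is (\ref{eq:av}) with
\[
\hat m(s)=A+\sum_jA_je^{-h_js}+B\hat{\mathcal K}(s).
\]
Let $M_\infty^d$ be the $L_\infty$ gain of its transfer function $s\chi(s)^{-1}$.

\begin{theorem}\label{thm:feedback}
Assume {\rm(T)} or {\rm(S)}.

\noindent 1) If the averaged closed loop is stable and $M_\infty^d\sum_j\mu_j\|A_j\|<1$, then (\ref{eq:cl}) is BIBO stable from $w$ to $(x,u)$ for all large $\omega\in\Omega$.

\noindent 2) If $B$ has a right inverse $B^+$, the static feedback $u=-aB^+x+w$ makes the averaged closed loop stable for all large $a$, whatever the matrices $A_{-\ell}$.
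\end{theorem}

\begin{proof}
1) Put $\mathcal Ex(t)=\sum_jA_j[x(t-\tau_j(t))-x(t-h_j)]$. This operator is causal and bounded in the supremum norm. As in \cite{BP}, writing each difference as an integral of the derivative gives $\|\mathcal E\mathcal G\|\le M_\infty^d\sum_j\mu_j\|A_j\|<1$. By Theorem~\ref{thm:main}, $\|\mathcal E\mathcal G_\omega\|<1$ for large $\omega\in\Omega$. The closed loop is $x=\mathcal G_\omega f$, where $f=Bw+\mathcal E\mathcal G_\omega f$. So $f$, $x$ and $u$ are bounded by multiples of $\|w\|_\infty$.

2) This follows from (\ref{eq:highgain}).
\end{proof}

The corresponding condition in \cite[Theorem 3.2]{BP} is $M_\infty^d(\sum\mu_j\|A_j\|+2\sum\|A_{-\ell}\|)<1$, with the gain taken from a fixed-delay nominal system. That result covers arbitrary variation of the neutral delays. For the oscillating delays considered here, the second sum disappears, and the neutral coefficients enter the condition only through the averaged system.

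\section{Example}\label{sec:ex}

Consider the scalar system
\begin{equation}\label{eq:ex}
\dot x(t)+\alpha\,\dot x(t-\gamma(t))=-ax(t)+u(t),\qquad|\alpha|>1,\quad a>0 .
\end{equation}
It is unstable for every fixed delay $H>0$, having a chain of poles asymptotic to $\Re s=H^{-1}\log|\alpha|$. For an oscillating delay, the maximum principle shows that the averaged system is stable if
\begin{equation}\label{eq:test}
\sup_{y\in\RR}\left|\frac{iy\,\hat k(iy)}{iy+a}\right|<1 .
\end{equation}

First let $\gamma$ be a triangular wave with range $[H-\eta,H+\eta]$, where $0<\eta<H$. The delay is uniformly distributed, so $|\hat k(iy)|\le|\alpha|/(\eta|y|)$, and (\ref{eq:test}) holds if $a\eta>|\alpha|$. Then (\ref{eq:ex}) is both $L_2$ and BIBO stable for all large $\omega$.

Next let $\gamma(t)=H+\eta\sin\omega t$. Then $\hat k(iy)=\alpha e^{-iyH}J_0(\eta y)$. The classical Bessel bound $|J_0(z)|\le(2/(\pi|z|))^{1/2}$ for real $z$, together with $|iy+a|^2\ge2a|y|$, shows that (\ref{eq:test}) holds if
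\[
\pi a\eta>|\alpha|^2 .
\]
In that case (\ref{eq:ex}) is $L_p$-stable, for large $\omega\in\Omega$, exactly when $2<p\le\infty$. The BIBO-stable frequencies have density one, and their interior has density zero. The values $\alpha=2$, $a=5$, $H=1$, $\eta=1/2$ of the introduction satisfy the conditions for both waveforms. In both cases the $L_\infty$ gain to $\dot x$ is infinite, by Proposition~\ref{prop:nec}.

For the sinusoid one can say more. The substitution $\theta=2\pi\tau+\pi$ turns $F$ into the Arnol'd map
\[
\tau\mapsto\tau+a_1+a_2\sin2\pi\tau,\qquad a_1=-\frac{\omega H}{2\pi},\quad a_2=\frac{\omega\eta}{2\pi}.
\]
Rempe-Gillen and van Strien \cite[Corollary 1.12]{RvS} proved that the parameters for which both critical points lie in basins of attracting cycles are dense in the region $a_2>1/(2\pi)$. Fix $\eta$, $a$ and $\alpha$ with $\pi a\eta>|\alpha|^2>1$. By Remark~\ref{rem:sink}, BIBO stability fails on an open dense subset of $\{(H,\omega):H>\eta,\ \omega>1/\eta\}$. By the Kuratowski--Ulam theorem, for a residual set of $H>\eta$ the BIBO-stable frequencies in $(1/\eta,\infty)$ form a \emph{nowhere dense set of density one}.

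\begin{thebibliography}{99}

\bibitem{BV} V. Baladi and M. Viana, Strong stochastic stability and rate of mixing for unimodal maps. \emph{Ann. Sci. \'Ecole Norm. Sup.} 29 (1996), 483--517.

\bibitem{BC} M. Benedicks and L. Carleson, On iterations of $1-ax^2$ on $(-1,1)$. \emph{Ann. of Math.} 122 (1985), 1--25.

\bibitem{BP} C. Bonnet and J. R. Partington, $L_2$ and BIBO stability of systems with variable delays. arXiv:2003.06196 (2020).

\bibitem{F08} E. Fridman, On robust stability of linear neutral systems with time-varying delays. \emph{IMA J. Math. Control Inform.} 25 (2008), 393--407.

\bibitem{HVL} J. K. Hale and S. M. Verduyn Lunel, \emph{Introduction to Functional Differential Equations}. Springer, 1993.

\bibitem{J} M. V. Jakobson, Absolutely continuous invariant measures for one-parameter families of one-dimensional maps. \emph{Comm. Math. Phys.} 81 (1981), 39--88.

\bibitem{KFM} R. Katz, E. Fridman and F. Mazenc, Averaging-based ISS analysis of systems with rapidly varying periodic delays. Authors' manuscript.

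\bibitem{LY} A. Lasota and J. A. Yorke, On the existence of invariant measures for piecewise monotonic transformations. \emph{Trans. Amer. Math. Soc.} 186 (1973), 481--488.

\bibitem{LT} H. Logemann and S. Townley, The effect of small delays in the feedback loop on the stability of neutral systems. \emph{Systems Control Lett.} 27 (1996), 267--274.

\bibitem{MM} G. Mazanti and J. G. Mesquita, Well-posedness and asymptotic behavior of difference equations with a time-dependent delay and applications. arXiv:2505.03301 (2025).

\bibitem{MVN} W. Michiels, V. Van Assche and S.-I. Niculescu, Stabilization of time-delay systems with a controlled time-varying delay and applications. \emph{IEEE Trans. Automat. Control} 50 (2005), 493--504.

\bibitem{OMR} A. Otto, D. M\"uller and G. Radons, Universal dichotomy for dynamical systems with variable delay. \emph{Phys. Rev. Lett.} 118 (2017), 044104.

\bibitem{RvS} L. Rempe-Gillen and S. van Strien, Density of hyperbolicity for classes of real transcendental entire functions and circle maps. \emph{Duke Math. J.} 164 (2015); arXiv:1005.4627.

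\bibitem{Ta} H. Takahasi, Asymptotic likelihood of chaos for smooth families of circle maps. arXiv:0908.0448 (2009).

\bibitem{Ts} M. Tsujii, Positive Lyapunov exponents in families of one dimensional dynamical systems. \emph{Invent. Math.} 111 (1993), 113--137.

\end{thebibliography}

\end{document}
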